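# Fixed Point Iterations with Two Averages

Claude

*Autonomous unpublished manuscript*

We give a necessary and sufficient condition on two sequences of positive weights for the Mann iteration of their product mean to converge to a fixed point for every continuous self-map of an interval. The same condition identifies the heavy ball methods, with positive steps and momenta, that converge from rest to a zero of every compactly supported continuous force on the line. We also show that it drives bounded heavy ball iterates to the critical set of any $C^1$ function on $\mathbb R^m$ whose critical values have empty interior.

## 1. MANN ITERATIONS WITH MEMORY

Let $\{t_n\}$ and $\{d_n\}$ be arbitrary sequences of positive numbers, and put $D_n:=d_1+\dots+d_n$ and $D_0:=0$. Given a continuous $g:\mathbb R^m\to\mathbb R^m$ and a point $x_1$, consider the *orbit*

$$u_n:=\frac1{D_n}\sum_{k=1}^n d_k\,g(x_k),\qquad x_{n+1}:=x_n+t_nu_n. \tag{1}$$

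For $g(x)=f(x)-x$ this is the segmenting Mann iteration [10], with the latest residual replaced by a mean of all the residuals so far. As Section 3 shows, (1) includes the product mean iterations of Borwein and Borwein [3] with positive weights. It is also the general form of Polyak's heavy ball method [11] with positive parameters, started from rest.

Put $\tau_n:=t_1+\dots+t_{n-1}$, and let $D(\tau):=D_n$ for $\tau_n\le\tau<\tau_{n+1}$. We call (1) *admissible* if

$$\sum_{n=1}^\infty t_n=\infty\quad\text{and}\quad\liminf_{\tau\to\infty}\frac{D(\tau+h)^2+D(\tau-h)^2}{D(\tau)^2}>2\quad\text{for every }h>0. \tag{2}$$

Thus the square of the total weight must be, asymptotically, a uniformly strictly convex function of the elapsed time. Our main results, Theorems 11 and 12, say that this is exactly the condition for convergence for all continuous functions of one variable. This section proves sufficiency and Section 2 proves necessity.

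The continuous analogue of (1) suggests why convexity enters. If $x'=u$ and $(Du)'=-D'\nabla F(x)$, then $F(x)+|Du|^2/(D^2)'$ decreases when $D^2$ is convex. Our sequences have no regularity, so we shall replace the derivative by a difference over a fixed mesh.

Assume (2) throughout this section. For each $\ell>0$ fix $\delta(\ell)\in(0,1]$ such that, for large $\tau$,

$$D(\tau+\ell)^2-2D(\tau)^2+D(\tau-\ell)^2\ge\delta(\ell)D(\tau)^2. \tag{3}$$

Since $D$ is nondecreasing, this gives

$$D(\tau+\ell)^2\ge(1+\delta(\ell))D(\tau)^2. \tag{4}$$

Hence $t_n\to0$ and $D_n\to\infty$. With $B:=4/\delta(1)$, summing a geometric series gives

$$\int_s^\infty \frac{D(s)}{D(\tau)}\,d\tau\le B\qquad\text{for large }s. \tag{5}$$

Let $h\le1$ be a power of 2, and call its multiples *grid points*. The meaning of "large" may depend on $h$. For large grid points $s$ put

$$E(s):=D(s+h)^2-D(s)^2,\quad R(s):=\frac{hD(s)^2}{E(s)},\quad \kappa(s):=h+R(s-h)-R(s).$$

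LEMMA 1. *Let $\ell$ be a power of 2 with $h\le\ell\le1$. For large grid points $s$ we have $0<R(s)\le B$ and $\kappa(s)>0$. Moreover, the sum of $\kappa$ over the grid points in $(s-2\ell,s+\ell]$ is at least $\frac\ell2\log(1+\delta(\ell))$.*

*Proof.* By (3) and (4), $E$ is eventually positive and strictly increasing on the grid. Hence

$$E(s)/h\ge D(s)^2-D(s-1)^2\ge\tfrac12\delta(1)D(s)^2,$$

which bounds $R$. Since $R(s-h)+h=hD(s)^2/E(s-h)$, we have

$$E(s)/E(s-h)=1+\kappa(s)/R(s), \tag{6}$$

and so $\kappa(s)>0$.

Let $\Sigma$ be the sum in question. We may assume $\Sigma\le\ell/2$. Summing the definition of $\kappa$ from $s-2\ell$ shows that $R\ge\ell-\Sigma\ge\ell/2$ at the grid points of $(s-\ell,s+\ell]$. By (6), $E(r+\ell)\le e^{2\Sigma/\ell}E(r)$ for grid points $r\in[s-\ell,s)$. Adding these inequalities gives

$$D(s+\ell)^2-D(s)^2\le e^{2\Sigma/\ell}\big(D(s)^2-D(s-\ell)^2\big).$$

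Now (3) yields $\delta(\ell)\le e^{2\Sigma/\ell}-1$. ∎

Let $F\in C^1(\mathbb R^m)$ and $g:=-\nabla F$. To allow for errors later, we consider a bounded sequence satisfying

$$u_n=\frac1{D_n}\sum_{k=1}^n d_k\,g(x_k'),\qquad x_{n+1}=x_n+t_nu_n,\qquad x_n'-x_n\to0. \tag{7}$$

Let $K$ be a compact convex set containing all $x_n$ and $x_n'$, and let $G>0$ bound $|g|$ on $K$. For $\tau_n\le\tau<\tau_{n+1}$ put

$$x(\tau):=x_n+(\tau-\tau_n)u_n,\qquad u(\tau):=u_n,\qquad\gamma(\tau):=g(x(\tau)).$$

Then $|u|\le G$. If $s<\tau$, we have

$$u(\tau)=\lambda u(s)+(1-\lambda)v,\qquad\lambda:=D(s)/D(\tau), \tag{8}$$

where $v$ is a convex combination of those $g(x_k')$ with $s<\tau_k\le\tau$. (If there are none, $\lambda=1$.) Put

$$\omega(\ell):=\ell+\max\{|g(y)-g(z)|:\ y,z\in K,\ |y-z|\le G\ell\}.$$

Given $\ell$, if $s_0$ is large and $s_0\le s<\tau\le s_0+\ell$, then both $v$ and $\gamma(\tau)$ lie within $\omega(\ell)$ of $\gamma(s_0)$.

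LEMMA 2. *Let $H(s):=F(x(s))+R(s)|u(s)|^2$. For large grid points $a<b$,*

$$H(b)+\sum_{a<s\le b}\kappa(s)|u(s)|^2\le H(a)+4G^2h+8G(b-a)\,\omega(h).$$

*Proof.* Fix a large grid point $s$. Write $D,u$ for the values at $s$ and $D_+,u_+$ for those at $s+h$, and let $\omega:=\omega(h)$. By (8), $D_+u_+-Du=(D_+-D)v$. Therefore

$$|D_+u_+|^2-|Du|^2=E(s)\,\bar u\cdot v,\qquad \bar u:=\frac{D_+u_++Du}{D_++D}.$$

Multiply by $h/E(s)$ and add the change in $F$. We obtain

$$H(s+h)+\kappa(s+h)|u_+|^2-H(s)=\int_s^{s+h}\big(\bar u\cdot v-u(\tau)\cdot\gamma(\tau)\big)\,d\tau. \tag{9}$$

Put $e(s):=|u(s)-\gamma(s)|$ and $\lambda:=D/D_+$. By (8), $e(s+h)\le\lambda e(s)+2\omega$. Again by (8), for $s\le\tau\le s+h$,

$$|u(\tau)-u|\le(1-\lambda)e(s)+\omega\le e(s)-e(s+h)+3\omega.$$

The same bound holds for $|\bar u-u|$. As $|v-\gamma(\tau)|\le2\omega$, the right side of (9) is at most $2Gh\,[e(s)-e(s+h)+4\omega]$. Summing, and using $0\le e\le2G$, completes the proof. ∎

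Call an integer $j$ *$\varepsilon$-active* if $|\gamma|\ge\varepsilon$ somewhere in $[j,j+1]$. Let $n_\varepsilon(a,b)$ count the $\varepsilon$-active $j$ with $a\le j\le b-2$.

LEMMA 3. *For each $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. Given $T$ and $\theta>0$, all large integers $a<b\le a+T$ satisfy*

$$F(x(b))\le F(x(a))+B|u(a)|^2+\theta-c(\varepsilon)\,n_\varepsilon(a,b).$$

*Proof.* Choose a power of 2, $\ell\le1/8$, with $\omega(8\ell)\le\varepsilon/2$. Put $\lambda_0:=(1+\delta(\ell))^{-1/2}$ and $\varepsilon':=(1-\lambda_0)\varepsilon/4$. Take $h\le\ell$ so small that $4G^2h+8GT\omega(h)\le\theta$.

Let $j$ be large and $\varepsilon$-active, say $|\gamma(s_0)|\ge\varepsilon$ with $s_0\in[j,j+1]$. Let $s_1$ be the first grid point with $s_1\ge s_0$. Suppose that $|u(s)|<\varepsilon'$ for some $s\in(s_1,s_1+3\ell]$. For $\tau\in(s_1+4\ell,s_1+7\ell]$, (4) and (8) then show that the component of $u(\tau)$ along $\gamma(s_0)$ is at least $-\varepsilon'+(1-\lambda_0)\varepsilon/2=\varepsilon'$.

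Thus $|u|\ge\varepsilon'$ throughout one of these two intervals, and Lemma 1 gives

$$\sum_{j<s\le j+2}\kappa(s)|u(s)|^2\ge\varepsilon'^2\,\tfrac\ell2\log(1+\delta(\ell))=:2c(\varepsilon).$$

Each grid point lies in at most two of the intervals $(j,j+2]$. Now apply Lemma 2 and the bounds $0<R\le B$. ∎

PROPOSITION 4. *Suppose that the critical values of $F$ have empty interior. For every bounded solution of (7), $g(x_n)\to0$ and $\{F(x_n)\}$ converges. If $m=1$, then $\{x_n\}$ converges.*

*Proof.* Given $\varepsilon_1>0$, call an integer $b$ *quiet* if $|\gamma|<\varepsilon_1$ on $[b-1,b]$ and $|u(b)|\le3\varepsilon_1$. We first show that the quiet integers are infinite in number and have bounded gaps.

By (4) and (8), there is an integer $T_0\ge1$ such that a large $b$ is quiet whenever $|\gamma|<\varepsilon_1$ on $[b-T_0,b]$. By Lemma 3 with $\theta=1$, there is a constant $N_0$, independent of $T$, such that $n_{\varepsilon_1}(a,a+T)\le N_0$ for large $a$. Fix $T>(N_0+1)T_0+1$. Then every late interval $[a,a+T]$ contains $T_0$ consecutive integers which are not $\varepsilon_1$-active, and hence contains a quiet integer.

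Suppose now that $\limsup|\gamma|>\varepsilon>0$, and let $c:=c(\varepsilon)$. The compact set $Z:=F(K\cap\{g=0\})$ has empty interior. So there is a finite set $Y$, disjoint from $Z$, which meets every subinterval of $F(K)$ of length $c/2$. By compactness we can choose $\theta\in(0,c/4]$ and $\varepsilon_1\in(0,\varepsilon)$ such that $9B\varepsilon_1^2\le\theta$ and

$$\operatorname{dist}(F(y),Y)>\theta\qquad\text{whenever } y\in K\text{ and }|g(y)|\le\varepsilon_1.$$

For large consecutive quiet integers $a<b$, Lemma 3 gives

$$F(x(b))\le F(x(a))+2\theta-c\,n_\varepsilon(a,b).$$

Hence the number of points of $Y$ below $F(x(b))$ is no greater than the number below $F(x(a))$. It is strictly smaller when $n_\varepsilon(a,b)\ge1$. This case occurs infinitely often, because $b-1$ is not $\varepsilon$-active when $b$ is quiet. That is impossible, so $\gamma(\tau)\to0$.

It follows that $u_n\to0$ and $x_{n+1}-x_n\to0$. The cluster values of $\{F(x_n)\}$ therefore form an interval contained in $Z$, which must be a single point.

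Finally, let $m=1$ and suppose that the cluster set of $\{x_n\}$ is an interval $I$ of positive length. Then $g=0$ on $I$. Take a large $n$ with $x_n$ in the middle fifth of $I$. As long as $x(\tau)$ stays within $|I|/5$ of $x_n$, the points $x_k'$ lie in $I$, and so $D(\tau)u(\tau)$ is constant. By (5), the distance travelled meanwhile is at most $B|u_n|<|I|/5$. Thus $x(\tau)$ stays there forever and converges, a contradiction. ∎

Put $\sigma_n:=t_n/D_n$ and $S_n:=\sum_{k\ge n}\sigma_k$. The latter is finite by (5).

THEOREM 5. *Suppose that (1) is admissible, that $F\in C^1(\mathbb R^m)$, and that the critical values of $F$ have empty interior. Let $\{x_n\}$ be a bounded sequence generated by (1) with $g(x_k)$ replaced by $-\nabla F(x_k)+\xi_k$, where $\sum d_kS_k\xi_k$ converges. Then $\nabla F(x_n)\to0$ and $\{F(x_n)\}$ converges. If $m=1$, the hypothesis on critical values is automatic and $\{x_n\}$ converges.*

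*Proof.* Let $\zeta_n:=\sigma_n\sum_{k\le n}d_k\xi_k$. Then

$$\sum_{n\le N}\zeta_n=\sum_{k\le N}d_kS_k\xi_k-S_{N+1}\sum_{k\le N}d_k\xi_k,$$

which converges by Kronecker's lemma. The sequence $x_n+\sum_{k\ge n}\zeta_k$ satisfies (7) with $x_n':=x_n$, so Proposition 4 applies. For $m=1$, Sard's theorem holds for $C^1$ functions. ∎

The hypothesis on $\xi_k$ holds almost surely for martingale differences with bounded variances when $\sum(d_kS_k)^2<\infty$.

The energy method for equations with averaged gradients appears in Cabot, Engler and Gadat [4]. The use of a Lyapunov function whose critical values have empty interior is standard in stochastic approximation; see Benaïm [2]. Sufficient conditions for the convergence of (1) with noise go back to Gupal and Bazhenov [9]. Those of Gitman et al. [8] require $d_n/D_n$ to tend to 1, or to tend to 0 slowly enough. Those of Gadat, Panloup and Saadane [7] and Barakat et al. [1] prescribe the asymptotic behavior of $d_n/(t_nD_n)$. The papers [1, 7, 8] assume at least a locally Lipschitz gradient. We know of no earlier condition on the two sequences that is both necessary and sufficient.

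## 2. NEGATIVE RESULTS

From now on $m=1$ unless stated otherwise, and (2) is no longer assumed. For a real sequence $x$ put

$$w_0:=0,\qquad w_n:=\frac{x_{n+1}-x_n}{\sigma_n},\qquad (Lx)_n:=\frac{w_n-w_{n-1}}{d_n}.$$

Then $x$ is an orbit exactly when $(Lx)_n=g(x_n)$ for all $n\ge1$. Call $x$ *lower* if $(Lx)_n\ge g(x_n)$ for all $n$, and *upper* if the reverse inequalities hold. The first lemma is a discrete form of Perron's classical method; see [5].

LEMMA 6. *If $x^-$ is lower, $x^+$ is upper and $x^-\le x^+$, then some orbit lies between them.*

*Proof.* The expression $(Lx)_n$ involves only $x_n$ and its neighbors, and is nondecreasing in the neighbors. Hence, by the continuity of $g$, the pointwise supremum $x$ of all lower sequences between $x^-$ and $x^+$ is lower. Suppose that $(Lx)_n>g(x_n)$. Then $x_n<x_n^+$, since equality would give $(Lx)_n\le(Lx^+)_n\le g(x_n)$. A small increase of $x_n$ now produces a larger lower sequence below $x^+$, which is impossible. ∎

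Until Theorem 11 we assume that

$$\sum\sigma_n<\infty=\sum t_n. \tag{10}$$

In particular $D_n\to\infty$. Let $0<a<1/2$. A *well* is a $C^\infty$ function $g$ which vanishes outside $(0,1)$, satisfies $g(1-x)=-g(x)$, is nonnegative on $[0,1/2]$, and is positive and nondecreasing on $(0,a]$.

LEMMA 7. *Let $g$ be a well. Suppose that for every $N$ there is an upper sequence $U$, with values in $[0,1]$, which equals $a$ for $n\le N$ and equals $1$ eventually. Then some orbit in $[0,1]$ does not converge.*

*Proof.* Put $b:=1-a$. We first construct, for every $N$, a lower sequence $V\le1$ which equals $0$ for $n\le N$ and equals $b$ eventually.

Let $\Phi(x):=\int_0^xg$, so that $\Phi\ge0$ and $\Phi=0$ outside $(0,1)$. Put $J_0:=1+1/(2\sigma_N)$, and choose $p>N$ with $2J_0S_p<a^2$. Consider

$$J(x):=\sum_{n\ge N}\frac{(x_{n+1}-x_n)^2}{2\sigma_n}+\sum_{n>N}d_n\Phi(x_n)+|x_p|$$

on the sequences with $x_n=0$ for $n\le N$ and $x_n\to1$. A single jump from $0$ to $1$ at $N$ gives $J=J_0$. If $J(x)\le J_0$, the Cauchy–Schwarz inequality gives $|1-x_n|^2\le2J_0S_n$. Pointwise compactness and Fatou's lemma therefore yield a minimizer $x$. Truncation does not increase $J$, so we may assume $0\le x_n\le1$. Also $x_n>b$ for $n\ge p$.

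Varying one term at a time shows that $(Lx)_n=g(x_n)$ for $n>N$, except that

$$(Lx)_p=g(x_p)+1/d_p.$$

For $n\le N$ we have $(Lx)_n\ge0=g(x_n)$.

Let $z$ agree with $x$ for $n\le p$ and satisfy $(Lz)_n=g(z_n)$ for $n\ge p$. Then $x_{p+1}-z_{p+1}=\sigma_p$. Since $g$ is nondecreasing on $[b,1]$, induction shows that $x_n-z_n$ continues to increase as long as $z_n\ge b$. During that time $z_n\le1-\sigma_p$, and so $(Lz)_n\le g(1-\sigma_p)<0$. If this lasted forever, $\sum\sigma_nD_n=\infty$ would force $z_n\to-\infty$. So there is a first $q>p$ with $z_q<b$.

Put $V_n:=z_n$ for $n<q$ and $V_n:=b$ for $n\ge q$. Raising $z_q$ to $b$ preserves the inequality at $q-1$, and $(LV)_n\ge0\ge g(b)$ for $n\ge q$. Thus $V$ is lower.

By symmetry, $1-U$ is lower and falls from $b$ to $0$, while $1-V$ is upper and falls from $1$ to $a$. All four transitions can be made to begin arbitrarily late. We let $(x^-,x^+)$ run repeatedly through the pairs

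$$(0,U),\qquad(V,1),\qquad(1-U,1),\qquad(0,1-V),$$

each time beginning a transition several steps after the previous one has ended. Between transitions the pair is constant, with the successive values $(0,a)$, $(0,1)$, $(b,1)$, $(0,1)$. Then $x^-$ is lower, $x^+$ is upper, and $x^-\le x^+$. Replacing $V$ by the lower sequence $\max(V,0)$ if necessary, both take values in $[0,1]$. The orbit given by Lemma 6 satisfies each of $x_n\le a$ and $x_n\ge b$ infinitely often. ∎

To produce transitions we rescale the finite measure $\nu$ which has mass $\sigma_n$ at the point $D_n$. For real $r$ and $\ell>0$ put

$$\nu_{r,\ell}(A):=\ell\,\nu(r+\ell A).$$

A *limit measure* on an open interval $I$ is a locally finite vague limit on $I$ of measures $\nu_j:=\nu_{r_j,\ell_j}$, where $r_j+\ell_jy\to\infty$ for each $y\in I$.

Given such a sequence, write $y_n:=(D_n-r_j)/\ell_j$, suppressing $j$. Let $\psi$ be Lipschitz with compact support in $I$. For large $j$, the choice $w_n=\ell_j\psi(y_n)$ defines a sequence with

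$$x_n=x_1+\int_{(-\infty,\,y_{n-1}]}\psi\,d\nu_j,\qquad (Lx)_n=\frac{\psi(y_n)-\psi(y_{n-1})}{y_n-y_{n-1}}. \tag{11}$$

This sequence is eventually constant. It is also constant on an initial block whose length tends to infinity with $j$.

PROPOSITION 8. *Suppose that some limit measure $\mu$ does not have a nonincreasing density. Then there is a compactly supported $C^\infty$ function $g$ with a bounded orbit that does not converge.*

*Proof.* For $k>0$, $y+k\le y'$ and $[y,y'+k]\subset I$, put

$$A:=\int_{(y,\,y+k]}(s-y)\,d\mu(s),\qquad A':=\int_{(y',\,y'+k)}(y'+k-s)\,d\mu(s).$$

Suppose that $A\ge A'$ always. Take $y'=y+c$, multiply by $2\varphi(y)/k^2$, where $\varphi\ge0$ is a test function supported in $I\cap(I-c)$, and integrate in $y$. Letting $k\to0$ gives

$$\int\varphi(s)\,d\mu(s)\ge\int\varphi(s-c)\,d\mu(s)\qquad(c>0).$$

Then $\mu'\le0$ in the sense of distributions, and $\mu$ has a nonincreasing density. We may therefore fix $y,y',k$ with $A<A'$.

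Let $\psi(s):=\min\{s-y,\ k,\ y'+k-s\}_+$ and $\Lambda:=\int\psi\,d\mu$, so that $\Lambda\ge A+A'$. Choose $a>0$ with $6a<A'-A$. Take a $C^\infty$ function $g$, vanishing outside $(0,\Lambda)$ and satisfying $g(\Lambda-x)=-g(x)$, which

- is positive and nondecreasing on $(0,a]$;
- equals $1$ on $[a,A+2a]$;
- decreases to $0$ on $[A+2a,A+3a]$;
- vanishes on $[A+3a,\Lambda/2]$.

After division of the space variable by $\Lambda$, this is a well.

Define $x$ by (11) with $x_1=a$ and $j$ large. Its final value exceeds $\Lambda$. We claim that $(Lx)_n\le g(x_n)$ whenever $x_n<\Lambda$.

(i) If $y_{n-1}<y+k$, vague convergence gives $a\le x_n\le A+2a$. Thus $(Lx)_n\le1=g(x_n)$.

(ii) If $y+k\le y_{n-1}<y'$, then $x_n\le\Lambda-A'+2a\le\Lambda-A-3a$. Thus $(Lx)_n\le0\le g(x_n)$.

(iii) If $y_{n-1}\ge y'$, then $y_n<y'+k$, because $x_n$ is not yet the final value. Thus $(Lx)_n=-1\le g(x_n)$.

It follows that $U:=\min(x,\Lambda)$ is upper. Its transition begins arbitrarily late as $j\to\infty$, so Lemma 7 applies. ∎

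In the borderline case the motion is asymptotically free of friction, and we use a different construction.

PROPOSITION 9. *Suppose that some limit measure is a positive multiple of Lebesgue measure on a subinterval. Then there is a compactly supported continuous $g$ with a bounded orbit that does not converge.*

*Proof.* After translating and dilating, we may assume that $\nu_j$ tends to Lebesgue measure on an open interval containing $[0,T]$, for some $T>0$. Let $\mathcal G$ consist of the continuous $g$, supported in $[-3,4]$, for which $\Phi(x):=\int_0^xg$ satisfies

$$g(0)=g(1)=\Phi(1)=0,\qquad\Phi>0\text{ on }(0,1),\qquad\int_0^1(2\Phi)^{-1/2}\,dx<T.$$

An example is given by $\Phi(x)=c\,[x(1-x)]_+^{3/2}$ with $c$ large. By the *defect* of a sequence $x$ at $n$ we mean $(Lx)_n-g(x_n)$.

Let $g\in\mathcal G$. Integrating $X'=\sqrt{2\Phi(X)}$ gives a nondecreasing $C^2$ solution of $X''=g(X)$ on $\mathbb R$, with $X=0$ on $(-\infty,0]$ and $X=1$ on $[T,\infty)$. Apply (11) with $x_1=0$ and $\psi:=X'/\int X'\,d\nu_j$. The final value is exactly $1$, and the normalizing integral tends to $1$.

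Because the limit measure is Lebesgue measure, $\sup_n|x_n-X(y_n)|\to0$ as $j\to\infty$. For the same reason, the intervals $[y_{n-1},y_n]$ which meet $[0,T]$ become uniformly short. By (11), the defects tend to zero uniformly in $n$. Thus there are transitions from $0$ to $1$, beginning arbitrarily late, with arbitrarily small defects. Using $X(T-\cdot)$ gives such transitions from $1$ to $0$.

Let $e_i$ be $0$ for even $i$ and $1$ for odd $i$. We construct functions $g_i\in\mathcal G$, integers $N_i$ and sequences $x^i$, such that $x^i_n=e_i$ for $n>N_i$ and all defects of $x^i$ for $g_i$ are less than $2^{-i}$ in modulus. Begin with any $g_0\in\mathcal G$, with $x^0=0$ and $N_0=0$.

At stage $i$, append to $x^i$ a transition for $g_i$ from $e_i$ to $e_{i+1}$, beginning after $N_i+2$ and with defects less than $2^{-i}$. Choose $N_{i+1}>N_i$ so that the resulting sequence equals $e_{i+1}$ for $n\ge N_{i+1}$.

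Next move each of its first $N_{i+1}$ terms by less than $2^{-i}$, so that these terms become distinct from one another and from $0$ and $1$. Call the result $x^{i+1}$. If the moves are small enough, its defects $\epsilon_n$ for $g_i$ satisfy $|\epsilon_n|<2^{-i}$ for $n\le N_{i+1}$, and $|\epsilon_n|<2^{-i-1}$ for all later $n$. All terms remain in $[-2,3]$.

Fix a continuous $\chi$, supported in $[-1,1]$, with $|\chi|\le\chi(0)=1$ and $\int\chi=0$. Put

$$g_{i+1}(x):=g_i(x)+\sum_{n\le N_{i+1}}\epsilon_n\,\chi\!\left(\frac{x-x_n^{i+1}}{\varepsilon}\right).$$

For small $\varepsilon$ the added terms have disjoint supports which avoid $0$ and $1$. They remove the first $N_{i+1}$ defects and leave the others unchanged, and $\sup|g_{i+1}-g_i|<2^{-i}$. On $[0,1]$ they alter $\Phi$ by $O(\varepsilon)$, and only within a fixed compact subset of $(0,1)$. Hence $g_{i+1}\in\mathcal G$ if $\varepsilon$ is small enough.

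The functions $g_i$ converge uniformly to some $g$, and the sequences $x^i$ converge termwise to some $x$. All defects of $x$ for $g$ vanish, so $x$ is an orbit. Since $|x_{N_{i+1}}-e_{i+1}|\le2^{1-i}$, it does not converge. ∎

Let us call $\nu$ *decreasing* if neither of the last two propositions applies. Every limit measure then has a nonincreasing density which is not a positive constant on any interval.

LEMMA 10. *If $\nu$ is decreasing, then (1) is admissible.*

*Proof.* We first show that

$$\sup_{r>0}\ r\,\nu([r,2r])<\infty. \tag{12}$$

Suppose not, and put $\phi(r,\ell):=\int(\ell-|s-r|)_+\,d\nu(s)$. For $0<\varepsilon<1$ let

$$\Omega_\varepsilon:=\{(r,\ell):\ 0<\ell\le\varepsilon r,\ \ \phi(r,\ell)\ge1\}.$$

Cover $[r,2r]$ by at most $2/\varepsilon$ intervals of length $\varepsilon r$ with centers $r'\ge r$. For one of them, $\phi(r',\varepsilon r)\ge\varepsilon^2r\,\nu([r,2r])/4$. Hence $\Omega_\varepsilon$ is nonempty.

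On $\Omega_\varepsilon$ we have $\ell\ge1/\nu(\mathbb R)$. Choose $(r_\varepsilon,\ell_\varepsilon)\in\Omega_\varepsilon$ with $\ell_\varepsilon$ less than $1+\varepsilon$ times the infimum of $\ell$ on that set. Then $r_\varepsilon+\ell_\varepsilon y\to\infty$ as $\varepsilon\to0$, for each real $y$.

Fix $y$ and $0<\lambda<1$. For small $\varepsilon$ we have $\lambda\ell_\varepsilon\le\varepsilon(r_\varepsilon+\ell_\varepsilon y)$, while $\lambda\ell_\varepsilon$ is below the infimum. Therefore

$$\int(\lambda-|s-y|)_+\,d\nu_{r_\varepsilon,\ell_\varepsilon}(s)=\phi(r_\varepsilon+\ell_\varepsilon y,\ \lambda\ell_\varepsilon)<1.$$

So these measures are locally bounded, and a subsequence converges to a limit measure $\rho(s)\,ds$ on $\mathbb R$. The function $k(y):=\int(1-|s-y|)_+\,\rho(s)\,ds$ satisfies $k(-1)\le1\le k(0)$. Since $\rho$ is nonincreasing, this forces $\rho$ to be a positive constant on $(-2,1)$. This contradiction proves (12).

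Now suppose that (2) fails for some $h$. Then there are $s_j\to\infty$ such that, with $r_j:=D(s_j)$,

$$D(s_j+h)/r_j\to p\ge1,\qquad D(s_j-h)/r_j\to q\in[0,1],\qquad p^2+q^2\le2.$$

By (12), we may assume that $\nu_{0,r_j}$ converges to a limit measure $\rho(y)\,dy$ on $(0,\infty)$.

The measure $y\,d\nu_{0,r_j}(y)$ has mass $t_n$ at $D_n/r_j$. The $t_n$ with $D(s_j)\le D_n\le D(s_j+h)$ have sum at least $h$, and those with $D(s_j-h)<D_n<D(s_j)$ have sum at most $h$. In the limit,

$$\int_q^1y\rho(y)\,dy\le h\le\int_1^py\rho(y)\,dy.$$

In particular $p>1$ and $\rho(1)>0$. As $\rho$ is nonincreasing and is not equal to $\rho(1)$ throughout $(1,p)$, we get

$$\tfrac12\rho(1)(1-q^2)\le h<\tfrac12\rho(1)(p^2-1).$$

This contradicts $p^2+q^2\le2$. ∎

THEOREM 11. *For positive sequences $\{t_n\}$ and $\{d_n\}$ the following are equivalent.*

(a) *For every compactly supported continuous $g:\mathbb R\to\mathbb R$, every orbit of (1) converges to a zero of $g$.*

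(b) *Condition (2) holds.*

*Proof.* Assume (b). While $x(\tau)$ lies outside the support of $g$, the product $D(\tau)u(\tau)$ is constant. By (5), the distance travelled during any late excursion of this kind is at most $B\sup|g|$. So every orbit is bounded, and Theorem 5 gives (a).

Assume (a). Suppose that $\sum t_n=T<\infty$. With $g=1$ on $[0,T]$, the orbit from $0$ converges to $T$, which is not a zero. Suppose next that $\sum\sigma_n=\infty$. With $g\ge0$ and $g(0)>0$, the orbit from $0$ has $w_n\ge d_1g(0)$ and tends to infinity. Thus (10) holds. By Propositions 8 and 9, $\nu$ is decreasing, and Lemma 10 gives (b). ∎

## 3. PRODUCT MEANS AND MOMENTUM

Let $\{p_n\}$ and $\{q_n\}$ be positive sequences with partial sums $P_n$ and $Q_n$. For a continuous $f:[0,1]\to[0,1]$ and $v_1\in[0,1]$, the Mann iteration of the *product mean* is

$$y_n:=\frac1{P_n}\sum_{k=1}^np_kv_k,\qquad x_n:=\frac1{Q_n}\sum_{k=1}^nq_ky_k,\qquad v_{n+1}:=f(x_n). \tag{13}$$

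THEOREM 12. *The sequence $\{x_n\}$ in (13) converges to a fixed point of $f$, for every continuous $f:[0,1]\to[0,1]$ and every starting point, if and only if (2) holds for*

$$d_n:=p_{n+1}Q_n,\qquad t_n:=\frac{q_{n+1}D_n}{P_{n+1}Q_nQ_{n+1}}. \tag{14}$$

*Proof.* Put $w_0:=0$ and $w_n:=P_{n+1}Q_n(y_{n+1}-x_n)$. The recursion for the second mean gives

$$x_{n+1}-x_n=\sigma_nw_n,\qquad P_nQ_n(y_n-x_n)=w_{n-1}.$$

The recursion for the first mean then gives $w_n=w_{n-1}+d_n(f(x_n)-x_n)$. So $\{x_n\}$ is an orbit of (1) for $g(x):=f(x)-x$.

If (2) holds, extend $g$ to a compactly supported continuous function and apply Theorem 11. If (2) fails, Theorem 11 supplies a compactly supported $g$ and an orbit which does not converge to a zero. The function $f(x):=x+g(x)$ maps every sufficiently large interval $[-R,R]$ into itself. Take one that contains $x_1$, and map it affinely onto $[0,1]$. ∎

For a single weighted mean, convergence under the hypotheses $p_n/P_n\to0$ and $P_n\to\infty$ is due to Franks and Marzec [6] in the case $p_n=1$, and to Rhoades [12] in general; see also [3]. For products, Borwein and Borwein [3, Theorem 13] gave sufficient conditions under which, roughly speaking, one mean moves much more slowly than the other. They asked about two natural cases in which the speeds are comparable. Theorem 12 decides every choice of positive weights.

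The reduction to (1) works in any dimension. Suppose that (2) holds for (14), that $\varphi\in C^m(\mathbb R^m)$, and that $f=\nabla\varphi$ maps a compact convex set into itself. Sard's theorem and Theorem 5 then give $f(x_n)-x_n\to0$ for every starting point in that set.

Consider next the heavy ball method

$$x_{n+1}:=x_n+\beta_n(x_n-x_{n-1})+\eta_n\,g(x_n),\qquad x_0=x_1, \tag{15}$$

with $\beta_n,\eta_n>0$. Taking $\sigma_1:=1$, $\sigma_n:=\beta_2\cdots\beta_n$ and $d_n:=\eta_n/\sigma_n$ turns (15) into $(Lx)_n=g(x_n)$. Theorem 11 therefore gives the following.

COROLLARY 13. *Method (15) converges to a zero of $g$, for every compactly supported continuous $g:\mathbb R\to\mathbb R$ and every starting point, if and only if (2) holds for the sequences determined by*

$$t_1=\eta_1,\qquad t_n=\beta_nt_{n-1}+\eta_n,\qquad d_n/D_n=\eta_n/t_n.$$

*In that case Theorem 5 applies to (15) in every dimension.*

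For regular sequences the condition is easy to test.

PROPOSITION 14. *Suppose that $t_n\to0$, $\sum t_n=\infty$ and $d_n/(t_nD_n)\to\Gamma\in[0,\infty]$. Then (1) is admissible if and only if $\Gamma>0$.*

*Proof.* We have

$$\log\frac{D(\tau+h)}{D(\tau)}=-\sum_{\tau<\tau_n\le\tau+h}\log\Big(1-\frac{d_n}{D_n}\Big)\to\Gamma h. \tag{16}$$

So the quotient in (2) tends to $2\cosh2\Gamma h$. ∎

EXAMPLE 15. (a) Let $p_n:=n^{a-1}$ and $q_n:=n^{b-1}$ with $a,b>0$. Then (14) gives $d_n/D_n\sim(a+b)/n$ and $t_n\sim ab/((a+b)n)$. Hence (13) converges for every continuous $f$. The cases $(a,b)=(1,1)$ and $(1,2)$ are the Hölder and Cesàro means of order two, about which [3] asks.

(b) An arbitrarily small change in the Hölder weights destroys convergence. Let $q_n:=1$. Let $p_n:=1+\varepsilon$ when $\lfloor\log_2n\rfloor$ is even, and $p_n:=1$ otherwise, where $\varepsilon>0$. Then

$$d_n=np_{n+1},\qquad\sigma_n=\frac1{n(n+1)P_{n+1}}\asymp n^{-3},\qquad D_n\asymp n^2,$$

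so (10) holds. Let $N$ run through the odd powers of 2. Near $n=N$ the ratio $\sigma_n/d_n$ jumps upward by a factor tending to $1+\varepsilon$. On either side of the jump it varies by a factor $1+O(\delta)+o(1)$ for $|n-N|\le\delta N$. A subsequence of $\nu_{0,D_N}$ therefore converges to a measure whose density jumps upward at $1$. By Proposition 8, (13) fails to converge for some $C^\infty$ self-map, although $p_n/P_n$ and $q_n/Q_n$ are both of order $1/n$.

(c) Let $t_n:=1/n$, and for $n\ge2$ let $d_n/D_n:=t_n/(2+\sin(c\log n))$, where $c>0$. The sum in (16) shows that the quotient in (2) differs by $o(1)$ from the corresponding quotient for a translate of

$$W(\tau):=\exp\int_0^\tau\frac{2\,ds}{2+\sin cs}.$$

The latter quotient is periodic, and $W''$ has the sign of $2-c\cos c\tau$. Thus the iteration is admissible exactly when $c\le2$.

(d) In (15) let $\beta_n:=1-an^{-b}$ and $\eta_n:=n^{-c}$, with $0<a,b<1$. The recursion for $t_n$ gives $t_n\sim n^{b-c}/a$, and so $d_n/(t_nD_n)\sim a^2n^{c-2b}$. Since admissibility forces $t_n\to0$, Proposition 14 shows that the method is admissible exactly when $2b\le c\le1+b$.

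The function in Proposition 9 is only known to be continuous. Our results therefore do not give the exact condition for convergence for all Lipschitz functions, where some schedules with vanishing friction have been studied in [1, 7]. We leave that question open, together with the classification of products of three or more weighted means.
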